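# A SHORT PROOF OF THE COORDINATION BOUNDS FOR PRICE-DIRECTIVE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grigoriadis and Khachiyan showed that a block-angular resource sharing problem with $M$ nonnegative convex coupling constraints can be solved to relative accuracy $\varepsilon$ in $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ iterations of logarithmic-potential price directive decomposition (PDD), given block solvers of relative accuracy $O(\varepsilon)$. A short proof of this theorem is presented. It uses a simpler method, which consists of one loop and has no root finding, scaling phases, or starting point. The analysis rests on one inequality for the product of the slacks.

The proof gives $O(M\varepsilon^{-2}\ln(2/\varepsilon))$ iterations, with $O(M)$ arithmetic operations per coordination round. For fixed $\varepsilon$ this matches the known $\Omega(M)$ lower bound for PDD on the original blocks. The combined upper bound of Grigoriadis and Khachiyan, which requires solvers for restricted blocks, is then obtained by adding a standard multiplicative weights argument, given in full.

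KEY WORDS. Block angular programs, coordination complexity, logarithmic potential function, moving barrier, price directive decomposition, resource sharing

## 1. Introduction.

In this paper we give elementary proofs of the two overall complexity theorems of Grigoriadis and Khachiyan [8, Theorems 3 and 7]. The proofs use no result from [8] or from the other references.

**1.1. The problem.** For $k=1,\dots,K$, let $B^k$ be a nonempty convex compact set, called a *block*, and let $f^k:B^k\to\mathbb R^M_+$ have continuous convex components, where $M\ge2$. Put $B=B^1\times\dots\times B^K$ and $f(x)=\sum_k f^k(x^k)$. The *resource sharing problem* is

$$(\mathcal P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_m f_m(x).$$

Given $\varepsilon\in(0,1]$, we seek an *$\varepsilon$-approximate solution*, meaning an $x\in B$ with $\lambda(x)\le(1+\varepsilon)\lambda^*$. We write $e$ for the all-ones vector and $P=\{p\in\mathbb R^M_+\mid e^Tp=1\}$ for the set of *price vectors*. Vector inequalities, including strict ones, hold componentwise.

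**1.2. The decomposition model.** For $p\in P$ and $\lambda^*\le\mu\le+\infty$, define

$$B_\mu=\{x\in B\mid f^k(x^k)\le\mu e\ \text{ for all }k\},\qquad g_\mu(p)=\min_{x\in B_\mu}p^Tf(x),$$

and abbreviate $g_\infty$ to $g$. As a minimum of linear functions, $g$ is concave. Since the $f^k$ are nonnegative, an optimal $x^*$ lies in $B_\mu$, so

$$g_\mu(p)\le p^Tf(x^*)\le\lambda^*. \tag{1.1}$$

In each iteration of a PDD method, a *coordinator* announces $p$ and $\mu$. The $K$ blocks then independently minimize their terms $p^Tf^k$ to a relative accuracy $\delta$. This *block optimization* yields an $\hat x\in B_\mu$ with

$$p^Tf(\hat x)\le(1+\delta)\,g_\mu(p). \tag{1.2}$$

Iterates are convex combinations of the block solutions found so far. An *unrestricted* method always takes $\mu=+\infty$. A *restricted* method may take any $\mu\ge\lambda(x)$, where $x$ is its current iterate.

The number of iterations is the *coordination complexity*. The coordinator's work in one iteration is a *coordination round*, and we measure it in arithmetic operations on real numbers. As in [8], the evaluation of $f$ and the averaging of points within the blocks are not charged to the coordinator.

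**1.3. Background.** The logarithmic-potential method of [8] takes prices proportional to $1/(\theta-f_m(x))$, where $\theta$ solves a nonlinear equation at every iteration. Its analysis has four parts:

1. estimates relating $\theta$ and the potential to $\lambda(x)$;
2. a descent bound obtained from a power series;
3. a ternary search that turns absolute accuracy into relative accuracy;
4. an amortized analysis of Newton's method for computing $\theta$.

The closest later work is that of Villavicencio and Grigoriadis [13] and of Jansen and Zhang [10]. They use a Karmarkar-type potential, replace the ternary search by scaling phases, and reach $O(M(\varepsilon^{-2}+\ln M))$ iterations. The same approach handles max-min problems [9] and semidefinite programs [5]. These proofs still need the implicit root $\theta$, a descent estimate, and a bound on the change of the potential in each phase.

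Exponential prices admit short analyses, such as that of Garg and Könemann [6]. The resulting $O(M\varepsilon^{-2}\ln M)$ bound does not imply the theorem of [8], as the case $\varepsilon=1/\ln M$ shows. The refinements in [11] and [3], which count calls to individual blocks, also contain the product $\varepsilon^{-2}\ln M$. A better dependence on $\varepsilon$ is known for packing linear programs accessed through matrix-vector products [4], which is a different model.

Our argument keeps the logarithmic prices of [8] and borrows two further ideas. From [6] it takes the device of summing block solutions with variable weights and normalizing at the end. From Batson, Spielman, and Srivastava [2] it takes a barrier that is advanced explicitly as the sum grows. What we add is an update for which the logarithmic potential can be analyzed by the product inequality of Lemma 1.

**1.4. Results.** Theorem 3 of [8] states that unrestricted PDD with the logarithmic potential, and with block accuracy $O(\varepsilon)$, finds an $\varepsilon$-approximate solution in

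$$O\big(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M)\big) \tag{1.3}$$

iterations. A round costs $O(M\ln\ln(M/\varepsilon))$ operations, or $O(\ln M\ln\ln(M/\varepsilon))$ time on an EREW PRAM with $M/\ln M$ processors. Theorem 7 of [8] states that, at the same cost per round, restricted PDD needs only

$$\min\{M,\,K\ln M\}\;O(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M) \tag{1.4}$$

iterations.

In Sections 2.1–2.3 we prove the first theorem with the iteration bound

$$O\big(M\varepsilon^{-2}\ln(2/\varepsilon)\big) \tag{1.5}$$

and without the factors $\ln\ln(M/\varepsilon)$. As in [8], an approximate dual solution is obtained as well. The bound (1.5) implies (1.3): for $\varepsilon\le1/2$ we have $\ln(2/\varepsilon)\le2\ln\varepsilon^{-1}$, and for $\varepsilon>1/2$ the bound is $O(M)$. As far as we know, an $O(M)$ bound for fixed $\varepsilon$ has not been stated before. Our step rule and stopping rule differ from those of [8], and we make no new claim about the particular algorithm given there.

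Sections 2.4 and 2.5 are supplements that neither theorem needs. The first removes the factor $\ln(2/\varepsilon)$ by using the potential of [2], and the second recalls the $\Omega(M)$ lower bound. In Section 3 we prove (1.4).

## 2. Unrestricted PDD with a moving logarithmic barrier.

**2.1. Potential and prices.** Each block solution $\hat x$ will receive a weight $\alpha>0$. The coordinator stores the accumulated load $y=\sum\alpha f(\hat x)$, summed over past iterations, and a barrier $\theta$ with $y<\theta e$. We use the logarithmic potential $-\sum_m\ln(\theta-y_m)$ in its product form

$$\Pi(\theta,y)=\prod_{m=1}^M(\theta-y_m).$$

The price vector is the gradient of the logarithmic potential with respect to $y$, scaled to lie in $P$:

$$p_m=\frac{t}{\theta-y_m},\qquad t=\Big(\sum_{i=1}^M\frac1{\theta-y_i}\Big)^{-1}. \tag{2.1}$$

In [8] the numerator is fixed, and $e^Tp=1$ is solved for $\theta$. Here $\theta$ is given, so the same condition is merely a normalization.

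**2.2. Algorithm $\mathcal L$ for solving $(\mathcal P)$ to a given relative accuracy.** Each iteration adds a load that costs $\delta t$ at the current prices, and raises the barrier by slightly more than this cost.

**Algorithm $\mathcal L(f,\varepsilon)$:**

*Step 0. (Initialization.)* Set $\delta=\varepsilon/7$, $\theta=1$, and $y=0$.

*Step 1. (Prices.)* Compute $t$ and $p$ from (2.1).

*Step 2. (Block optimization.)* Obtain $\hat x\in B$ with $v:=p^Tf(\hat x)\le(1+\delta)g(p)$. If $v=0$, report $\bar x=\hat x$ and $\bar p=p$, and stop.

*Step 3. (Update.)* Give this iteration the weight $\alpha=\delta t/v$, and replace $y$ and $\theta$ by

$$y'=y+\alpha f(\hat x),\qquad \theta'=\theta+(1+3\delta)\,\alpha v.$$

*Step 4. (Stopping rule.)* If $\theta<1/\delta$, return to Step 1. Otherwise report

$$\bar x=\frac1A\sum\alpha\hat x,\qquad \bar p=\frac1A\sum\alpha p,\qquad\text{where } A=\sum\alpha$$

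and the sums run over all iterations. □

**THEOREM 1.** *For every $\varepsilon\in(0,1]$, Algorithm $\mathcal L$ stops within $\lceil2M\delta^{-2}\ln\delta^{-1}\rceil$ iterations, where $\delta=\varepsilon/7$. It reports $\bar x\in B$ and $\bar p\in P$ such that*

$$\lambda(\bar x)\le(1+\varepsilon)\,g(\bar p)\le(1+\varepsilon)\lambda^*. \tag{2.2}$$

We need one lemma, which also shows by induction that (2.1) is always well defined.

**LEMMA 1.** *If $y<\theta e$ before Step 3, then $y'<\theta'e$ and $\Pi(\theta',y')\ge(1+\delta^2)\,\Pi(\theta,y)$.*

*Proof.* Put $a_m=(\delta+3\delta^2)p_m$ and $b_m=\delta p_mf_m(\hat x)/v$. These numbers are nonnegative, with $\sum a_m=\delta+3\delta^2$ and $\sum b_m=\delta<1$. Since $1/(\theta-y_m)=p_m/t$,

$$\frac{\theta'-y'_m}{\theta-y_m}=1+a_m-b_m\ge(1+a_m)(1-b_m)>0.$$

Now multiply over $m$. By induction on the number of factors, $\prod(1+a_m)\ge1+\sum a_m$ and $\prod(1-b_m)\ge1-\sum b_m$. As $\delta\le1/3$, we get

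$$\frac{\Pi(\theta',y')}{\Pi(\theta,y)}\ge(1+\delta+3\delta^2)(1-\delta)=1+2\delta^2-3\delta^3\ge1+\delta^2.\qquad\square$$

*Proof of Theorem 1.* Initially $\Pi=1$, and $y\ge0$ throughout. Hence, after $r$ updates,

$$\theta^M\ge\Pi(\theta,y)\ge(1+\delta^2)^r\ge\exp(r\delta^2/2).$$

Thus $\theta\ge1/\delta$ once $r\ge2M\delta^{-2}\ln\delta^{-1}$, which proves the iteration bound.

If the algorithm stops in Step 2, then $f(\hat x)=0$ because $p>0$, and all terms in (2.2) vanish. Suppose that it stops in Step 4. By the convexity of $f$ we have $Af(\bar x)\le y<\theta e$. Using in turn this inequality, the stopping rule, Step 3, and Step 2 with the concavity of $g$, we obtain

$$(1-\delta)A\,\lambda(\bar x)\le(1-\delta)\theta\le\theta-1=(1+3\delta)\sum\alpha v\le(1+3\delta)(1+\delta)A\,g(\bar p).$$

Finally, $(1+3\delta)(1+\delta)\le(1-\delta)(1+7\delta)$ for $\delta\le1/5$. This gives the first inequality in (2.2), and the second is (1.1). □

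**2.3. The coordination round and the overall complexity.** No history needs to be stored. After adding the new weight $\alpha$ to $A$, one updates the averages by $\bar x\leftarrow(1-\tau)\bar x+\tau\hat x$ and $\bar p\leftarrow(1-\tau)\bar p+\tau p$, where $\tau=\alpha/A$.

A round therefore consists of a constant number of componentwise operations on $M$-vectors, sums of $M$ numbers, and broadcasts of scalars. Each takes $O(M)$ operations. In parallel each takes $O(\ln M)$ time, if we give $O(\ln M)$ components to each processor and sum or broadcast along a binary tree.

Since $\lambda(\bar x)\ge\lambda^*$, (2.2) also gives $g(\bar p)\ge\lambda^*/(1+\varepsilon)\ge(1-\varepsilon)\lambda^*$. We have proved the following strengthening of [8, Theorem 3].

**THEOREM 2.** *For every $\varepsilon\in(0,1]$, the unrestricted logarithmic-potential PDD method $\mathcal L$ finds an $\varepsilon$-approximate solution of $(\mathcal P)$, and a $\bar p\in P$ with $g(\bar p)\ge(1-\varepsilon)\lambda^*$, in*

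$$O\big(M\varepsilon^{-2}\ln(2/\varepsilon)\big)$$

*iterations. An iteration solves the $K$ block problems in parallel to relative accuracy $\varepsilon/7$. Its coordination round takes $O(M)$ arithmetic operations, or $O(\ln M)$ time on an EREW PRAM with $M/\ln M$ processors.*

**2.4. A variant with the reciprocal potential.** For very small $\varepsilon$, the bound of [10], [13] is better than (1.5). Both bounds can be replaced by $O(M\varepsilon^{-2})$ if one uses the potential $\Psi=\sum_m1/(\theta-y_m)$. The price rule and the invariant below adapt the upper barrier argument of [2] to vectors.

**PROPOSITION 1.** *For every $\varepsilon\in(0,1]$, there is an unrestricted PDD method with block accuracy $\varepsilon/4$ that finds an $\varepsilon$-approximate solution within $\lceil16M\varepsilon^{-2}\rceil$ iterations, at the cost per round stated in Theorem 2.*

*Proof.* Let $\delta=\varepsilon/4$ and $n=\lceil M\delta^{-2}\rceil$, and start from $y=0$, $\theta=M/\delta$. In each of $n$ iterations, first raise $\theta$ by 1, and then set

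$$s_m=\theta-y_m,\qquad Q=\sum_m s_m^{-2},\qquad w_m=\frac1{s_m}+\frac1{Qs_m^2}.$$

Obtain $\hat x$ for the prices $w/e^Tw$. If $f(\hat x)=0$, report $\hat x$ and stop. Otherwise add $\alpha f(\hat x)$ to $y$, where $\alpha=1/w^Tf(\hat x)$. At the end, report $\bar x$ as before.

We claim that the initial relations $y<\theta e$ and $\Psi\le\delta$ persist. Raising $\theta$ lowers $\Psi$ by $\sum_m1/(s_m(s_m-1))\ge Q$. Next put $c_m=\alpha w_mf_m(\hat x)$ and $b_m=\alpha f_m(\hat x)/s_m$. Then $\sum c_m=1$ and $b_m=c_m/(s_mw_m)<1$, so the new slack $s_m(1-b_m)$ is positive. The $m$th term of $\Psi$ rises by

$$\frac{b_m}{s_m(1-b_m)}=Q\,\frac{c_m-b_m}{1-b_m}\le Qc_m.$$

The total rise is at most $Q$, which proves the claim.

Consequently $e^Tw\le1+\delta$, and (1.1) and (1.2) give $1/\alpha\le(1+\delta)^2\lambda^*$ in every iteration. At the end $\theta=M/\delta+n\le(1+\delta)n$. Hence $\lambda(\bar x)\le\theta/A\le(1+\delta)^3\lambda^*\le(1+\varepsilon)\lambda^*$. □

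**2.5. Optimality for fixed accuracy.** We recall the example of [8, Proposition 1]. Take a single block $B=P$ and $f(x)=x$, so that $\lambda^*=1/M$. An exact block solver may always return a vertex. A convex combination of $N$ vertices has a component of size at least $1/N$, so any accuracy $\varepsilon\le1$ requires $N\ge M/2$. By Theorem 2, the worst-case coordination complexity of unrestricted PDD is therefore $\Theta(M)$ for each fixed $\varepsilon\in(0,1]$.

## 3. Restricted PDD and the combined method.

To obtain (1.4) we also need the bound $O(K\ln M(\varepsilon^{-2}+\ln M))$ for restricted PDD, which [8] takes from [7]. We prove it here for completeness. The argument is the usual multiplicative weights analysis [14], [1], repeated with decreasing $\mu$ in the spirit of [7], [12], and we claim no novelty for it.

**3.1. Procedure $\mathcal E$ for improving a given point.** Let $x\in B$ and $\delta\in(0,1]$. The point $x$ remains the current iterate until the procedure ends, so the choice of $\mu$ below is admissible. The sum $e^Tw$ serves as the exponential potential.

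**Procedure $\mathcal E(x,\delta)$:**

*Step 0. (Initialization.)* Set $\mu=\lambda(x)$, $w=e$, and $n=\lceil K\delta^{-2}\ln M\rceil$. If $\mu=0$, return $x'=x$.

*Step 1. (Iterations.)* Do the following $n$ times. Obtain $\hat x\in B_\mu$ satisfying (1.2) for $p=w/e^Tw$, and multiply each $w_m$ by $1+\delta f_m(\hat x)/(K\mu)$.

*Step 2. (New iterate.)* Return the mean $x'$ of the $n$ points $\hat x$. □

**LEMMA 2.** $\lambda(x')\le(1+\delta)^2\lambda^*+\delta(1+\delta)\lambda(x)$.

*Proof.* We may assume $\mu>0$. Since $\hat x\in B_\mu$, the vector $u=f(\hat x)/(K\mu)$ lies in $[0,1]^M$. By $\ln(1+z)\ge z/(1+z)$, an iteration increases $\ln w_m$ by at least $\delta u_m/(1+\delta)$. By (1.1) and (1.2), it increases $\ln(e^Tw)$ by $\ln(1+\delta p^Tu)\le\delta(1+\delta)\lambda^*/(K\mu)$. Summing over the iterations and using the convexity of $f_m$, we find

$$\frac{n\delta\,f_m(x')}{(1+\delta)K\mu}\le\ln w_m\le\ln(e^Tw)\le\ln M+\frac{n\delta(1+\delta)\lambda^*}{K\mu}.$$

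Multiply by $(1+\delta)K\mu/(n\delta)$ and use $K\ln M\le n\delta^2$. □

**3.2. Overall complexity of the combined method.**

**THEOREM 3.** *For every $\varepsilon\in(0,1]$, restricted PDD finds an $\varepsilon$-approximate solution of $(\mathcal P)$ in*

$$O\Big(\min\big\{M\varepsilon^{-2}\ln(2/\varepsilon),\ K\ln M\,(\varepsilon^{-2}+\ln M)\big\}\Big)$$

*iterations. An iteration solves $K$ possibly restricted block problems in parallel, and relative accuracy $\varepsilon/9$ suffices. A coordination round takes $O(M)$ operations, or $O(\ln M)$ time on an EREW PRAM with $M/\ln M$ processors.*

*Proof.* Algorithm $\mathcal L$ attains the first bound, since $\mu=+\infty$ is allowed.

For the second, begin with one block optimization at $p=e/M$ and $\mu=+\infty$. By (1.1) and (1.2), its solution $x$ satisfies $\lambda(x)\le Mp^Tf(x)\le2M\lambda^*$.

Next replace $x$ by $\mathcal E(x,1/3)$, and do so $\lceil\log_2M\rceil$ times. Lemma 2 gives $\lambda(x')\le2\lambda^*+\lambda(x)/2$ for each call, that is,

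$$\lambda(x')-4\lambda^*\le\tfrac12\big(\lambda(x)-4\lambda^*\big).$$

After these calls $\lambda(x)\le6\lambda^*$. One more call, with $\delta=\varepsilon/9$, gives

$$\lambda(x')\le(1+\delta)(1+7\delta)\lambda^*\le(1+\varepsilon)\lambda^*.$$

The number of iterations is at most $1+\lceil\log_2M\rceil\lceil9K\ln M\rceil+\lceil81K\varepsilon^{-2}\ln M\rceil$. Each round uses a constant number of componentwise operations, sums, maxima, and broadcasts, so its cost is as in Section 2.3. It remains to run whichever method has the smaller bound. □

In particular, running $\mathcal L$ when $K>M/\ln M$, and the exponential method otherwise, gives (1.4). This proves [8, Theorem 7], with a smaller cost per round that needs no amortization.
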